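# Partial Disambiguation of Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

A sample of a sum-product network (SPN) may have exponentially many parse trees, and removing this ambiguity can require exponential size. We ask how much of it can be removed at polynomial cost without changing the distribution. Call an SPN $\epsilon$-selective if, for every sample, the $\epsilon$-th powers of the values of its parse trees sum to at most one. Every sample of probability $p$ then has a parse tree of value at least $p^{1/(1-\epsilon)}$. We show that every SPN of size $s$ can be deterministically rewritten as an equivalent $\epsilon$-selective SPN of size $\mathcal{O}(s^3(20a)^{1/\epsilon})$, where $a\le s$ bounds the number of arcs used by the parse trees of any one sample. We prove unconditionally that the exponent $1/\epsilon$ of $a$ is asymptotically optimal, including its leading constant. We also show that no rewriting, of any size, serves all choices of hidden variables at once.

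## Introduction

Marginal inference in SPNs takes linear time (Poon and Domingos 2011), but maximum a posteriori (MAP) inference is hard even to approximate (Conaty, Mauá, and de Campos 2017; Mei, Jiang, and Tu 2018). The obstacle is ambiguity. The best parse tree is easy to find, whereas the probability of a sample is a sum over many parse trees.

Some previous work removes ambiguity altogether. In a selective SPN each sample has at most one parse tree, so the best tree gives the best sample (Peharz et al. 2016). Exact disambiguation and determinization have been studied for weighted automata (May and Knight 2006; Mohri and Riley 2015), and Choi, Friedman, and Van den Broeck (2022) solve MAP by transforming circuits. In general, however, an equivalent selective SPN must be exponentially larger (Bova et al. 2016; Choi and Darwiche 2017).

Other work keeps the network as it is. A mode of probability $p$ can be found in time polynomial in $1/p$ by search or sampling (de la Higuera and Oncina 2011; Shorvon, Mallmann-Trenn, and Watson 2026), but $p$ is usually exponentially small. Mei, Jiang, and Tu (2018) observed experimentally that the mode of an ambiguous SPN often has one parse tree of large value, and based their $K$-Best Tree solver on this observation. The observation can fail badly on a given network. It is, however, a property of the representation, which suggests a question we have not found in the literature: *can every SPN be rewritten so that the observation holds for every sample?*

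In this paper we answer the question and determine the cost. On the theoretical side, we make three contributions. First, we define $\epsilon$-selectivity, which interpolates between selective SPNs ($\epsilon=0$) and arbitrary SPNs ($\epsilon=1$), and show that every fixed $\epsilon>0$ can be reached at polynomial cost with the distribution preserved exactly. Second, we prove a lower bound with the same leading exponent, which already holds for mixtures of product distributions. Third, we show that the rewriting must depend on which variables are hidden. On the algorithmic side, the rewriting gives the ordinary Best Tree solver a deterministic guarantee on all SPNs.

## Background

We mostly use the notation of Mei, Jiang, and Tu (2018). Let $\mathbf X=\{X_1,\dots,X_n\}$ be variables with finitely many values. A *sample* is an element $\mathbf x\in\mathbf{val}(\mathbf X)$. For an assignment $\mathbf y$ to some of the variables, $\lambda_{\mathbf y}$ denotes the product of the corresponding indicators.

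### Sum-product networks

An SPN $\mathcal S$ is a rooted acyclic graph of sums and products whose leaves are indicators. Arcs leaving sums have nonnegative rational weights, and we take the root to be a sum. The scope $\mathbf{sc}(\mathsf N)$ is the set of variables below node $\mathsf N$. All our SPNs are complete and decomposable: the children of a sum have equal scopes, and those of a product have disjoint scopes.

The size $|\mathcal S|$ is the number of arcs. An SPN is *normalized* if $\sum_{\mathbf x}\mathcal S(\mathbf x)=1$. Two SPNs are *equivalent* if they agree on all samples.

A MAP problem has query variables $\mathbf Q$, evidence $\mathbf e$ and hidden variables $\mathbf H$. The linear-time reduction MAP2MAX of Mei, Jiang, and Tu (2018) evaluates the nodes whose scopes avoid $\mathbf Q$, moves their values into the remaining weights, and deletes them. The resulting SPN is no larger than $\mathcal S$ and is proportional to the posterior distribution of $\mathbf Q$.

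### Parse trees

A *parse tree at $\mathsf N$* is obtained by starting at $\mathsf N$ and recursively taking one child of each sum and all children of each product. Unless stated otherwise, $\mathsf N$ is the root. The value $w(\mathcal T)$ of a parse tree is the product of its weights. We only count trees of positive value.

The leaves of a parse tree assign one value to each variable in its scope. We write $\mathcal T\sim\mathbf x$ if they agree with $\mathbf x$. Then $\mathcal S(\mathbf x)=\sum_{\mathcal T\sim\mathbf x}w(\mathcal T)$ (Zhao, Poupart, and Gordon 2016). By decomposability, replacing the subtree at a node by another parse tree at that node gives a parse tree again.

**Definition 1** (Forest Size)**.** The *forest* of a sample is the union of its parse trees. The *forest size* $a(\mathcal S)$ is the largest number of arcs in the forest of a sample.

Thus $a(\mathcal S)\le|\mathcal S|$, even when a sample has exponentially many parse trees.

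We use two standard operations, both of which preserve the parse trees at the root and their values. *Binarization* replaces each product with $f$ children by $f-1$ binary products. *Local normalization* rescales the weights of a normalized SPN so that they sum to one at every sum node (Peharz et al. 2015).

## Theoretical results

### $\epsilon$-selective SPNs

**Definition 2** ($\epsilon$-Selectivity)**.** A normalized SPN is *$\epsilon$-selective* if every sample $\mathbf x$ satisfies

$$\sum_{\mathcal T\sim\mathbf x}w(\mathcal T)^\epsilon\le1. \tag{1}$$

For $\epsilon=0$ this is selectivity. The condition weakens as $\epsilon$ grows, and for $\epsilon=1$ it always holds. From now on, $\epsilon=1/m$ for an integer $m\ge2$.

**Lemma 1.** *Let $\mathcal S$ be $\epsilon$-selective and $\mathcal S(\mathbf x)>0$. The best parse tree of $\mathbf x$ has value at least $\mathcal S(\mathbf x)^{1/(1-\epsilon)}$. Moreover, the parse trees of $\mathbf x$ other than its $K$ best have total value at most $K^{1-1/\epsilon}$.*

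*Proof.* Let $w_1\ge w_2\ge\cdots$ be the values. By Eq. 1,
$$\sum_{j\ge i}w_j\le w_i^{1-\epsilon}\sum_{j\ge i}w_j^\epsilon\le w_i^{1-\epsilon}.$$
Taking $i=1$ gives the first claim. Eq. 1 also gives $w_i\le i^{-1/\epsilon}$, so taking $i=K+1$ gives the second. $\square$

If no sample has more than $k$ parse trees, Eq. 1 can only fail for samples of probability above $k^{-1/\epsilon}$. One could store these in a table of at most $k^{1/\epsilon}$ entries, but $k$ may be exponential. Our main result replaces the number of trees by the size of their forest.

**Theorem 1.** *Given a normalized SPN $\mathcal S$ of size $s$ and an integer $a\ge a(\mathcal S)$, for instance $a=s$, we can construct an equivalent $\epsilon$-selective SPN of size $\mathcal O(s^3(20a)^{1/\epsilon})$. The construction is deterministic and takes time $(20a)^{1/\epsilon}$ times a polynomial in the input length and $1/\epsilon$.*

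### The rewriting algorithm

We first delete the nodes and arcs that lie in no parse tree, binarize, and normalize locally. There are now at most $s$ product nodes, and the forest of each sample contains at most $a$ of them.

Algorithm 1 expands the polynomial of each node from the bottom up and merges equal monomials. At a product $\mathsf P$, it expands only the large terms. The sum of the other terms, which we call *deferred*, is represented by a new symbol $Z_{\mathsf P}$. Every term therefore has the form

$$c\,\lambda_{\mathbf y}\prod_{\mathsf P\in\mathbf U}Z_{\mathsf P},\qquad c>0, \tag{2}$$

where $\mathbf U$ is a set of product nodes. We define its *score* as $c\,s^{-|\mathbf U|}$.

Expanding a phrase until its probability falls below a threshold is the idea of Tunstall (1967) codes. Cutting parse trees into pieces with holes is familiar from depth reduction (Valiant et al. 1983). Here the score also charges for each hole, which lets one threshold control both size and ambiguity.

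**Algorithm 1** Calculate $\mathcal S_1=REWRITE(\mathcal S,a,m)$

1. $B\leftarrow s(5a)^m$
2. **for all** nodes $\mathsf N$, children before parents, **do**
3. $\quad$ **if** $\mathsf N$ is a leaf $\lambda$ **then** $E_{\mathsf N}\leftarrow\lambda$
4. $\quad$ **if** $\mathsf N$ is a sum **then** $E_{\mathsf N}\leftarrow\sum_{\mathsf C}w_{\mathsf N,\mathsf C}E_{\mathsf C}$ $\quad\triangleright$ merge equal monomials
5. $\quad$ **if** $\mathsf N$ is a product with children $\mathsf L,\mathsf R$ **then**
6. $\qquad E_{\mathsf N}\leftarrow$ the sum of the terms of $E_{\mathsf L}E_{\mathsf R}$ with score at least $1/B$
7. $\qquad D_{\mathsf N}\leftarrow$ the sum of the other terms $\quad\triangleright$ stored in factored form
8. $\qquad$ **if** $D_{\mathsf N}\ne0$ **then** $E_{\mathsf N}\leftarrow E_{\mathsf N}+Z_{\mathsf N}$
9. **return** an SPN for $E_{\mathrm{root}}$ in which each $Z_{\mathsf P}$ is a node computing $D_{\mathsf P}$

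**Lemma 2.** *Let $E$ be $E_{\mathsf N}$ or, if $\mathsf N$ is a product, $E_{\mathsf L}E_{\mathsf R}$.*

*(i) Recursively substituting $D_{\mathsf P}$ for $Z_{\mathsf P}$ in $E$ gives the polynomial of $\mathsf N$.*

*(ii) For every term (2) of $E$, there is a partial parse tree at $\mathsf N$ whose leaves are the indicators of $\mathbf y$ and the nodes of $\mathbf U$. In particular, their scopes partition $\mathbf{sc}(\mathsf N)$.*

*(iii) For each $\mathbf U$, the coefficients of the terms of $E$ with symbol set $\mathbf U$ sum to at most one.*

*Proof.* We use induction. Leaves are immediate. At a sum, (i) holds by linearity, (ii) by adding one arc to the partial tree, and (iii) because the weights sum to one.

At a product, the children have disjoint nonempty scopes. Each monomial of $E_{\mathsf L}E_{\mathsf R}$, and each symbol set, therefore splits between them in only one way. So partial trees are joined, and the sums in (iii) multiply. Line 8 replaces the deferred terms by $Z_{\mathsf N}$, which preserves (i). This term has the one-node partial tree $\mathsf N$, has coefficient one, and is the only term with symbol set $\{\mathsf N\}$. $\square$

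**Lemma 3.** *Line 9 can be implemented with $|\mathcal S_1|\in\mathcal O(s^2B)$ so that a parse tree at $Z_{\mathsf P}$ corresponds bijectively to a term of $D_{\mathsf P}$ together with a parse tree at each of its symbols. Its value is the coefficient times the values of those trees. The same holds for the root and $E_{\mathrm{root}}$.*

*Proof.* By Lemma 2(iii), the scores in $E_{\mathsf L}E_{\mathsf R}$ sum to at most
$$\sum_{\mathbf U}s^{-|\mathbf U|}\le(1+1/s)^s<3.$$
Hence Line 6 keeps at most $3B$ terms. Sums create no new monomials, so all the $E_{\mathsf N}$ together contain $\mathcal O(sB)$ distinct monomials. We create one product node for each, with at most $n\le s$ children.

Consider a product $\mathsf P$. Write $E_{\mathsf L}=\sum_ic_i\mu_i$ and $E_{\mathsf R}=\sum_{j=1}^Jd_j\nu_j$, with the latter sorted by decreasing score. Scores multiply, so for each $i$ the deferred pairs $(i,j)$ form a suffix $j\ge j(i)$, possibly empty. Create sum nodes
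$$\mathsf G_J=d_J\nu_J,\qquad \mathsf G_j=d_j\nu_j+\mathsf G_{j+1}\quad(j<J),\qquad Z_{\mathsf P}=\sum_i c_i\,(\mu_i\times\mathsf G_{j(i)}),$$
omitting those $i$ whose suffix is empty. This uses $\mathcal O(sB)$ arcs and generates each deferred term exactly once. The root is a weighted sum of the monomials of $E_{\mathrm{root}}$. Completeness and decomposability follow from Lemma 2(ii). $\square$

**Lemma 4.** *$\mathcal S_1$ is equivalent to $\mathcal S$, and for every sample $\mathbf x$ its parse trees satisfy*
$$\sum_{\mathcal T\sim\mathbf x}w(\mathcal T)^\epsilon\le\mathcal S(\mathbf x)^\epsilon+\tfrac12 .$$

*Proof.* Equivalence is Lemma 2(i). Fix $\mathbf x$, where we may assume $\mathcal S(\mathbf x)>0$. Let $\mathbf A$ be the set of product nodes in its forest in $\mathcal S$, so $|\mathbf A|\le a$. Let $F_{\mathsf P}$ be the sum of $w(\mathcal T)^\epsilon$ over the parse trees at $Z_{\mathsf P}$ that agree with $\mathbf x$, or zero if $D_{\mathsf P}=0$.

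Call a term (2) *live* if $\mathbf y$ agrees with $\mathbf x$ and $F_{\mathsf P}>0$ for all $\mathsf P\in\mathbf U$. Given the node and $\mathbf U$, the variables of $\mathbf y$ are determined. So each expansion has at most one live term for each $\mathbf U$.

We first check that a live term at a node $\mathsf N$ of the forest has $\mathbf U\subseteq\mathbf A$. By Lemma 2(i), each $\mathsf P\in\mathbf U$ is positive on $\mathbf x$, so it has a parse tree in $\mathcal S$ agreeing with $\mathbf x$. Attach these trees to the partial tree of Lemma 2(ii), and substitute the result into a parse tree of $\mathbf x$ through $\mathsf N$. This gives a parse tree of $\mathbf x$ containing all of $\mathbf U$.

Next we prove, from the bottom up, that

$$F_{\mathsf P}\le\frac1{3a\,s^\epsilon}\qquad\text{for all }\mathsf P\in\mathbf A. \tag{3}$$

A deferred term has $c<s^{|\mathbf U|}/B$, and $B^\epsilon=5a\,s^\epsilon$. Lemma 3 and the induction hypothesis give
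$$F_{\mathsf P}\le\sum_{\mathbf U\subseteq\mathbf A}\frac{s^{\epsilon|\mathbf U|}}{5a\,s^\epsilon}\left(\frac1{3a\,s^\epsilon}\right)^{|\mathbf U|}\le\frac{(1+1/(3a))^a}{5a\,s^\epsilon}\le\frac{e^{1/3}}{5a\,s^\epsilon}.$$
Since $e^{1/3}<3/2$, Eq. 3 follows.

At the root, the live term without symbols has coefficient at most $\mathcal S(\mathbf x)$. All other coefficients are at most one by Lemma 2(iii). By Eq. 3, the required sum is at most
$$\mathcal S(\mathbf x)^\epsilon+\sum_{\emptyset\ne\mathbf U\subseteq\mathbf A}(3a)^{-|\mathbf U|}\le\mathcal S(\mathbf x)^\epsilon+e^{1/3}-1.\qquad\square$$

*Proof of Theorem 1.* By Lemma 4, $\mathcal S_1$ satisfies Eq. 1 outside $\mathcal L=\{\mathbf x\mid\mathcal S(\mathbf x)>2^{-m}\}$. We list $\mathcal L$ by fixing one variable at a time and discarding partial assignments whose marginal is at most $2^{-m}$. This is the Marginal Checking of Mei, Jiang, and Tu (2018) with a fixed threshold. Fewer than $2^m$ assignments survive at each level.

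It remains to give each member of $\mathcal L$ a single parse tree. Binarize $\mathcal S_1$. Define the *state* of a partial assignment to be the assignment itself if it extends to a member of $\mathcal L$, and $\bot$ otherwise. Each scope has at most $2^m$ states, and the states at the children of a product determine the state at the product.

Make a copy $\mathsf N^\sigma$ of each node for each state $\sigma$, as follows. A leaf is kept only for its own state. A copy of a sum uses the copies of its children with the same state and the original weights. A copy $\mathsf P^\sigma$ of a product is the unit-weight sum of $\mathsf L^\alpha\times\mathsf R^\beta$ over the pairs $(\alpha,\beta)$ that yield $\sigma$. Copies without parse trees are deleted. By induction, the parse trees at $\mathsf N^\sigma$ correspond, with equal values, to those at $\mathsf N$ whose assignment has state $\sigma$.

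We output
$$\mathrm{root}^{\bot}+\sum_{\mathbf x\in\mathcal L}\mathcal S(\mathbf x)\lambda_{\mathbf x}.$$
A member of $\mathcal L$ now has one parse tree, of value $\mathcal S(\mathbf x)\le1$, and every other sample keeps its trees. The output is therefore equivalent to $\mathcal S$ and $\epsilon$-selective. Its size is $\mathcal O(4^ms^2B)=\mathcal O(s^3(20a)^m)$.

For the running time, sorting and binary search find the indices $j(i)$, so deferred pairs are never enumerated. A partial parse tree uses each arc at most once. Hence every coefficient is a number in $[0,1]$ whose denominator divides the product of the denominators of the locally normalized weights, and it has polynomial bit length. $\square$

### Size lower bounds

Our lower bounds hold under a weaker requirement than equivalence and $\epsilon$-selectivity. Let $\mathcal S$ be normalized and $p=\max_{\mathbf x}\mathcal S(\mathbf x)$. Call $\mathcal S'$ an *$\epsilon$-witness* for $\mathcal S$ if $\mathcal S'(\mathbf x)\le\mathcal S(\mathbf x)$ for all $\mathbf x$, and every mode of $\mathcal S$ has a parse tree in $\mathcal S'$ of value at least $p^{1/(1-\epsilon)}$. By Lemma 1, an equivalent $\epsilon$-selective SPN is an $\epsilon$-witness.

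**Theorem 2.** *There is an absolute constant $c$ such that the following hold for every $\epsilon=1/m$ with $m\ge6$.*

*(a) For infinitely many $a$, there is a mixture of product distributions $\mathcal S$ with forest size $a$ and $|\mathcal S|\le a^{2\sqrt m}$, all of whose $\epsilon$-witnesses have size at least $a^{m-c\sqrt m\log m}$.*

*(b) There are arbitrarily large SPNs $\mathcal S$ all of whose $\epsilon$-witnesses have size at least $|\mathcal S|^{m/6-1}$.*

By (a), the bound in Thm. 1 cannot be replaced by $g(\epsilon)\,s^{\mathcal O(1)}a^{\beta/\epsilon}$ for any constant $\beta<1$ and any function $g$. By (b), the worst-case cost in terms of $s$ alone is $s^{\Theta(1/\epsilon)}$.

A set $\mathcal C$ of samples is *$\tau$-thin* if, for every split of the variables into two parts, every product set $\mathcal A\times\mathcal B\subseteq\mathcal C$ across the split has $\min(|\mathcal A|,|\mathcal B|)\le\tau$. Gashkov and Sergeev (2012) used thin supports to prove lower bounds for monotone circuits. The next lemma adapts their counting argument to the case where only the set of modes is thin.

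**Lemma 5.** *Let $|\mathbf{val}(\mathbf X)|\le q^{m-2}$ and $q>\Delta^{m-1}$, where $\Delta\ge1$. Suppose a normalized SPN $\mathcal S$ is proportional to a function $\rho$ that equals $q$ on a nonempty $\tau$-thin set $\mathcal C$ and is at most $\Delta$ elsewhere. Then every $\epsilon$-witness $\mathcal S'$ has $|\mathcal S'|\ge|\mathcal C|/(2\tau^3)$.*

*Proof.* The modes are the members of $\mathcal C$, and $p\ge q^{-(m-2)}$. All other samples have probability at most $\theta=p\Delta/q$. Furthermore,
$$p^{1/(1-\epsilon)}=p\cdot p^{1/(m-1)}\ge(p/q)\,q^{1/(m-1)}>\theta.$$
So a sample has a parse tree in $\mathcal S'$ of value above $\theta$ if and only if it lies in $\mathcal C$. Binarize $\mathcal S'$, which leaves at most $|\mathcal S'|$ sum arcs and product nodes in total. Fix such a tree $\mathcal T_{\mathbf x}$ for each $\mathbf x\in\mathcal C$.

For a node $\mathsf N$, let $f(\mathbf y)$ be the largest value of a parse tree at $\mathsf N$ with assignment $\mathbf y$. Let $g(\mathbf z)$ be the largest value of a parse tree through $\mathsf N$ with its subtree at $\mathsf N$ removed, whose remaining leaves assign $\mathbf z$. Both are zero if there is no such tree. Rank the $\mathbf y$ by decreasing $f$ and the $\mathbf z$ by decreasing $g$, breaking ties in a fixed way. Each sample thus has an *inside rank* and an *outside rank* at $\mathsf N$.

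If $\mathsf N$ lies in $\mathcal T_{\mathbf x}$, one of the two ranks of $\mathbf x$ is at most $\tau$. Otherwise all combinations of the first $\tau+1$ assignments on each side would have $f(\mathbf y)g(\mathbf z)>\theta$. They would then lie in $\mathcal C$, contradicting thinness.

At most $\tau$ samples have inside rank at most $\tau$ at the root. For any other $\mathbf x\in\mathcal C$, take a lowest node $\mathsf N$ of $\mathcal T_{\mathbf x}$ at which the inside rank exceeds $\tau$. This node is not a leaf, since the rank at a leaf of $\mathcal T_{\mathbf x}$ is one. The outside rank at $\mathsf N$ is at most $\tau$, and so are the inside ranks at its one or two children in the tree. These ranks, together with the sum arc or product node, determine $\mathbf x$. Hence $|\mathcal C|\le\tau+\tau^3|\mathcal S'|\le2\tau^3|\mathcal S'|$. $\square$

To reach the leading constant one, we need a thin set of nearly full logarithmic size whose members pass many cheap tests. A level set of a low-degree polynomial has these properties.

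**Lemma 6.** *Let $t\ge1$, $d=\lceil\log_2(2t+2)\rceil$, and let $M$ be a prime power. There is a polynomial $F$ over $\mathbb F_M$ in $t$ variables, of degree at most $2d$, all of whose level sets are $(2^tM^{d-1})$-thin.*

The proof of Lemma 6 follows the references. Both constructions below use standard polynomial fingerprinting. Testing a low-degree identity through short residues of its inputs also underlies the integer inner product example of Chattopadhyay, Lovett, and Vinyals (2019).

*Proof of Theorem 2.* Throughout, $q$ is a prime that is sufficiently large in terms of $m$.

(a) Let $t=\lfloor\sqrt{m-2}\rfloor$ and $M=q^t$, and take $d$ and $F$ from Lemma 6. We use $t$ variables over $\mathbb F_M$, so there are $q^{t^2}\le q^{m-2}$ samples.

Represent $\mathbb F_M$ by the polynomials in $\mathbb F_q[z]$ of degree below $t$, modulo an irreducible polynomial. Let $\tilde F(\mathbf x)\in\mathbb F_q[z]$ be the result of evaluating $F$ on these representatives without reducing. Its degree is below $\Delta=(2d+1)t$, so it takes at most $M^{2d+1}$ values. Let $\gamma$ be its most frequent value, and let $\mathcal C=\{\mathbf x\mid\tilde F(\mathbf x)=\gamma\}$. Then $|\mathcal C|\ge M^{t-2d-1}$. Since $F$ is constant on $\mathcal C$, this set is $\tau$-thin with $\tau=2^tM^{d-1}$.

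Let $\rho(\mathbf x)$ be the number of $r\in\mathbb F_q$ at which $\tilde F(\mathbf x)-\gamma$ vanishes. It equals $q$ on $\mathcal C$ and is less than $\Delta$ elsewhere. Evaluation at $r$ is a ring homomorphism, so whether $r$ is a root depends only on $r$ and $\mathbf v=(x_1(r),\dots,x_t(r))\in\mathbb F_q^t$. Call $(r,\mathbf v)$ accepted if it is. Then $\rho$ is computed by

$$\sum_{(r,\mathbf v)\text{ accepted}}\ \prod_{i=1}^t\ \sum_{x:\,x(r)=v_i}\lambda_{X_i=x}. \tag{4}$$

Let $\mathcal S$ be this SPN, with no internal nodes shared, normalized at the root. A sample has $\rho(\mathbf x)$ arc-disjoint parse trees with $2t+1$ arcs each, so $a=(2t+1)q$. Also
$$|\mathcal S|\le q^{t+1}(1+t+tq^{t-1})\le3t\,q^{2t}\le a^{2\sqrt m}.$$
By Lemma 5, every $\epsilon$-witness has size at least $2^{-3t-1}q^{t(t-5d+2)}$, which is at least $a^{t(t-5d)}$ for large $q$. Finally, $t^2=m-\mathcal O(\sqrt m)$ and $td=\mathcal O(\sqrt m\log m)$.

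(b) Use $n=m-2$ variables over $\mathbb F_q$. Let $h=\lfloor n/2\rfloor$, choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, and put
$$\sigma_{\mathbf x}(z)=\sum_{i=1}^n x_i\sum_{j=0}^{h-1}(\alpha_iz)^j.$$
The set $\mathcal C=\{\mathbf x\mid\sigma_{\mathbf x}=0\}$ is a linear code with a Vandermonde parity-check matrix. It has at least $q^{n/2}$ words and minimum distance at least $h+1>n/2$. No two codewords differ only on the smaller part of a split, so $\mathcal C$ is $1$-thin.

Let $\rho(\mathbf x)$ count the roots of $\sigma_{\mathbf x}$ in $\mathbb F_q$. It equals $q$ on $\mathcal C$ and is at most $\Delta=n$ elsewhere. For each $r,u\in\mathbb F_q$ and each $i$, create a node that accepts the assignments to $X_1,\dots,X_i$ whose contributions to $\sigma_{\mathbf x}(r)$ sum to $u$. This node is a sum, over the values of $X_i$, of an indicator times a node for $i-1$; for $i=1$ it is a sum of indicators. Summing the nodes with $i=n$ and $u=0$ over $r$ and normalizing gives an SPN with $q\le|\mathcal S|\le4nq^3$. By Lemma 5, every $\epsilon$-witness has size at least $q^{m/2-1}/2$, which exceeds $|\mathcal S|^{m/6-1}$ for large $q$. $\square$

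### Hidden variables

Mei, Jiang, and Tu (2018) found that most solvers deteriorate as more variables are hidden, and attributed this to the ambiguity created by MAP2MAX. One might hope for a single rewriting that remains $\epsilon$-selective under every such reduction. This is impossible at any size.

**Theorem 3.** *For every $n=2^d-1$ with $d\ge2$, there is a selective SPN of size $\mathcal O(n^2)$ over $n$ binary variables with the following property. For every equivalent SPN $\mathcal S'$, there is a MAP problem without evidence whose solution has probability $1/2$, while every parse tree of its MAP2MAX reduction has value below $1/\sqrt n$.*

*Proof.* Let the variables be the nonzero linear forms of a uniformly random vector in $\mathbb F_2^d$. There are $n+1$ possible samples, and listing them gives a selective SPN. Every variable is uniform, and any two possible samples differ in $(n+1)/2$ positions.

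Query $X_i$ and hide the other variables. A parse tree of the reduced SPN is a path in $\mathcal S'$ from the root to an indicator of $X_i$. Its value is the probability that a random parse tree of $\mathcal S'$, drawn according to its value, contains that path.

Suppose every $i$ has such a path $\pi_i$ of value at least $1/\sqrt n$. By averaging, some parse tree $\mathcal T$ contains $\pi_j$ for all $j$ in a set $J$ with $|J|\ge\sqrt n$.

Call a node *large* if its scope has more than $n/2$ variables. The large nodes of $\mathcal T$ form a path from the root. At any other node of $\mathcal T$, all parse trees give the same assignment. Otherwise, exchanging them would produce two possible samples at distance at most $n/2$.

Let $\mathsf P_j$ be the last large node on $\pi_j$. It is a product, because a sum has the same scope as its children. Choose $i\in J$ with $\mathsf P_i$ lowest. Then $\pi_i$ contains every $\mathsf P_j$ with $j\in J$. Any parse tree containing $\pi_i$ therefore contains the child of $\mathsf P_j$ on $\pi_j$, and that child fixes $X_j$.

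So $\pi_i$ fixes $|J|$ distinct nonzero linear forms, which have rank at least $\log_2(|J|+1)$. Its probability is at most $1/(|J|+1)<1/\sqrt n$, a contradiction. $\square$

By Lemma 1, this reduced SPN is not $\epsilon$-selective once $n^{1-\epsilon}\ge4$. The rewriting must therefore be applied after MAP2MAX.

## Approximate solvers

### Existing methods

Best Tree (BT) returns the sample of the best parse tree. $K$-Best Tree (KBT) returns the best sample among those of the $K$ best trees. Argmax-Product (AMAP) keeps at each sum the best of its children's candidates (Conaty, Mauá, and de Campos 2017).

None of these guarantees a fixed power of the optimal probability $p$. Take a product of $n$ independent copies of
$$\frac1k\sum_{i=1}^k\left(\tfrac23\lambda_{X=i}+\tfrac13\lambda_{X=0}\right),\qquad k\ge3.$$
The mode is all zeros and $p=3^{-n}$. BT, AMAP, and KBT with any $K\le k^n$ all return a sample without zeros. Its probability is $p^{\log_3(3k/2)}$.

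### Best Tree after rewriting

**Corollary 1.** *For a MAP problem in an SPN of size $s$, with evidence of positive probability, let $p$ be the optimal posterior probability. We can deterministically find an answer of posterior probability at least $p^{1/(1-\epsilon)}$, in time $(20s)^{1/\epsilon}$ times a polynomial in the input length and $1/\epsilon$.*

*Proof.* Apply MAP2MAX, normalize, apply Thm. 1, and run BT. By Lemma 1, the best tree has value $v\ge p^{1/(1-\epsilon)}$. Its sample has posterior probability at least $v$. $\square$

The run also certifies that $v\le p\le v^{1-\epsilon}$. This is consistent with the known inapproximability results, because the ratio $p/v$ can be large when $p$ is very small. For structured-decomposable SPNs, a comparable guarantee can be obtained by sampling from a fixed integer power of the network, which has a polynomial-size circuit (Vergari et al. 2021). Thm. 1 needs no such structure, keeps the distribution, and applies to every sample.

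## Conclusion

We showed that every SPN has an equivalent form of polynomial size in which each sample has a parse tree whose negative log-value is within a factor $1/(1-\epsilon)$ of the sample's negative log-probability. The cost is governed by the forest size $a$: up to factors polynomial in the original size and factors depending only on $\epsilon$, it is $a^{(1\pm o(1))/\epsilon}$ in the worst case. No single form works for all sets of hidden variables.

In terms of the network size alone, we have only placed the constant in the exponent between $1/6$ and $1$. We have also run no experiments. Algorithm 1 preserves the distribution for every threshold $B$, so its behavior with small thresholds on learned SPNs can be tested directly.

## Proof of Lemma 6

The proof uses the random polynomial method (Bukh 2015) with a count of standard monomials. Related arguments appear in work on low-degree extractors (Alrabiah et al. 2024; Golovnev et al. 2024).

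*Proof.* Put $\ell=2^d\ge2t+2$. Call a set of assignments to some of the variables *free* if it has $\ell$ elements and every $\mathbb F_M$-valued function on it is the restriction of a polynomial of degree at most $d$.

We first show that every set $\mathcal A$ of more than $2^tM^{d-1}$ such assignments contains a free set. Order the monomials lexicographically. Call a monomial *standard* if, as a function on $\mathcal A$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $\mathcal A$, so there are $|\mathcal A|$ of them. They are closed under taking divisors, since a relation for a monomial can be multiplied by any other monomial. Their exponents are below $M$, since $X^M=X$ on $\mathbb F_M$.

At most $2^tM^{d-1}$ monomials with exponents below $M$ involve fewer than $d$ variables. Hence some standard monomial involves at least $d$ variables. The $\ell$ squarefree monomials in $d$ of these variables are standard, and so linearly independent on $\mathcal A$. Their evaluation matrix has $\ell$ independent columns, and the corresponding points form a free set.

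Now choose $F$ uniformly among the polynomials of degree at most $2d$. Fix a split of the variables and free sets $\mathcal A',\mathcal B'$ on its two sides. Products of interpolating polynomials show that the linear map restricting $F$ to $\mathcal A'\times\mathcal B'$ is onto. So $F$ is constant there with probability $M^{1-\ell^2}$. There are at most $2^tM^{t\ell}\le M^{t+t\ell}$ choices of the split and the two sets, and $1+t+t\ell<\ell^2$. By the union bound, some $F$ is constant on none of these products. By the first part, every level set of this $F$ is $(2^tM^{d-1})$-thin. $\square$
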